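# THE DETERMINANT OF THE UNREDUCED INTERIOR-POINT MATRIX IN CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual interior-point methods solve linear systems with a 3×3 block matrix $K_3$, whose eigenvalues have been bounded at a fixed iterate and in the limit. We ask whether the motion of the spectrum obeys any law. For convex quadratic programs with a full-rank Jacobian and a strictly feasible primal-dual point, we show that $|\det K_3|$ is a nondecreasing function of the barrier parameter $\mu$ along the central path. Up to constants, its logarithm is the only sum of a smooth function of the eigenvalues with this property. For $p>0$, the power $|\det K_3|^p$ is convex in $\mu$ for all such problems if and only if $p\ge(44+24\sqrt3)/13$. The limiting matrix is nonsingular if and only if the slope of $\log|\det K_3|$ against $\log\mu$ is below $1/4$ somewhere on the path. For linear programs the threshold is $1/2$, and neither threshold can be increased. A related test certifies nondegeneracy and the optimal active set from one positive iterate, which need not be feasible or central.

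**Keywords.** primal-dual interior-point methods, convex quadratic optimization, central path, eigenvalues, determinant, nondegeneracy, active-set identification

## 1. Introduction

Let $H\in\mathbb R^{n\times n}$ be symmetric and positive semidefinite, and let $J\in\mathbb R^{m\times n}$ have full row rank. We study the quadratic program and its dual,

$$\underset{x}{\text{minimize}}\ \ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\ \ x\ge0,\tag{1.1a}$$

$$\underset{x,y,z}{\text{maximize}}\ \ b^Ty-\tfrac12x^THx\quad\text{subject to}\quad J^Ty+z-Hx=c,\ \ z\ge0.\tag{1.1b}$$

With $X=\operatorname{Diag}(x)$ and $Z=\operatorname{Diag}(z)$, the Newton matrix of a primal-dual interior-point method is

$$K_3=\begin{bmatrix}H&J^T&-I\\J&0&0\\-Z&0&-X\end{bmatrix}.$$

Greif, Moulding and Orban (2012) bound the eigenvalues of $K_3$, which are real, and argue that they behave better than those of the matrices obtained by block elimination. They treat an interior iterate and a solution as separate cases. At a solution, nonsingularity depends on conditions, such as strict complementarity, that concern a point not yet known during the iterations.

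This suggests two questions. Does any function of the spectrum always move in one direction as the solution is approached? If so, does its behavior at an interior point reveal whether the limit is singular?

Both answers are affirmative. Assume that the central path exists, and let $D(\mu)$ be the absolute value of the product of the eigenvalues at the central point with parameter $\mu$. We prove the following.

1. $D$ is nondecreasing, and $\log D$ is essentially the only spectral sum that is nondecreasing for all problems (Theorems 3.1 and 3.2).
2. $D^p$ is convex for $p\ge p_*:=(44+24\sqrt3)/13\approx6.582$. No smaller positive exponent works for all problems (Theorem 3.3).
3. If the limit is singular, then $D(\mu)/\mu^{1/4}$ is nondecreasing on the entire path. For linear programs, so is $D(\mu)/\mu^{1/2}$. Both exponents are sharp (Theorem 4.3).

None of these constants depends on the dimension or the data. For example, if dividing $\mu$ by 16 reduces the determinant by less than a factor of 2, even once, then the solution is unique and strictly complementary.

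Background is collected in §2, and monotonicity and convexity are proved in §3. In §4 we turn to the limit, give a test that is valid off the path, and deduce an iteration bound for a predictor-corrector method. Section 5 contains the extremal examples, §6 treats reduced and regularized matrices, and §7 concludes.

## 2. Background and Preliminaries

Products, quotients, powers and logarithms of vectors are taken elementwise. We write $e$ for the vector of ones, $1_S$ for the indicator vector of a set $S$, and $\operatorname{diag}(M)$ for the vector of diagonal entries of $M$. Norms are Euclidean or spectral, except for the Frobenius norm $\|\cdot\|_F$.

**2.1. The Central Path.** We use two assumptions.

ASSUMPTION 2.1 (Convexity and Rank). *$H$ is symmetric and positive semidefinite, and $J$ has full row rank. The case $m=0$ is allowed.*

ASSUMPTION 2.2 (Strict Feasibility). *Some $(x,y,z)$ with $(x,z)>0$ satisfies the equality constraints of (1.1).*

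Assumption 2.1 is in force throughout. Under Assumption 2.2, each $\omega>0$ determines exactly one strictly feasible point with $xz=\omega$, and this point depends smoothly on $\omega$. The choice $\omega=\mu e$ gives the central path $(x(\mu),y(\mu),z(\mu))$. It is bounded as $\mu\downarrow0$, and its limit points solve (1.1). See Kojima et al. (1991) and Wright (1997).

We use two facts from Greif et al. (2012, §3.3). If $(x,z)>0$, then $K_3$ is nonsingular and similar to a symmetric matrix. At a solution, $K_3$ is nonsingular exactly when strict complementarity and the linear independence constraint qualification hold and $\operatorname{Null}(H)\cap\operatorname{Null}(J)\cap\operatorname{Null}(Z)=\{0\}$.

DEFINITION 2.1. *Problem (1.1) is* nondegenerate *if it has a solution $(x^*,y^*,z^*)$ at which $K_3$ is nonsingular. Its inactive set is then $\mathcal I=\{i\mid x_i^*>0\}$.*

Such a solution is isolated, and it is unique because the solution set is convex.

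At any point with $(x,z)>0$, the affine-scaling direction solves

$$K_3(\Delta x,-\Delta y,\Delta z)=(J^Ty+z-Hx-c,\ b-Jx,\ xz).$$

We put

$$\xi=-\Delta x/x,\qquad\eta=-\Delta z/z,\qquad\lambda=\eta-\xi.$$

Then $\xi+\eta=e$, and the full step leads to $(x\eta,\,y+\Delta y,\,z\xi)$, which satisfies the equality constraints. A dot will denote $d/d\log\mu$. On the central path, $\xi=\dot x/x$ and $\eta=\dot z/z$.

**2.2. Block Elimination.** Let $(x,z)>0$, let $\Theta=X^{-1}Z$, and let the columns of $U$ be a basis of $\operatorname{Null}(J)$. Define

$$Q=\Theta^{1/2}U\big(U^T(H+\Theta)U\big)^{-1}U^T\Theta^{1/2},\qquad R=I-2Q,$$

with $Q=0$ if $m=n$. Since $0\preceq Q\preceq I$, the symmetric matrix $R$ satisfies $\|R\|\le1$. If $H=0$, then $Q$ is a projector and $R^2=I$.

The directions that preserve the equality constraints form the subspace

$$\mathcal T=\{(d_x,d_z)\mid Jd_x=0,\ \ d_z-Hd_x\in\operatorname{Range}(J^T)\},$$

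on which $d_x^Td_z=d_x^THd_x\ge0$. Membership in $\mathcal T$ is equivalent to $\Theta^{1/2}d_x=Q(\Theta^{1/2}d_x+\Theta^{-1/2}d_z)$. With $\tilde R=(XZ)^{-1/2}R(XZ)^{1/2}$, this reads

$$(xu,zu')\in\mathcal T\iff u'-u=\tilde R(u+u').\tag{2.1}$$

Such a pair has $\sum_ix_iz_iu_iu_i'\ge0$, which gives the energy estimate

$$\|u\|^2+\|u'\|^2\le\gamma\|u+u'\|^2,\qquad\gamma:=\frac{\max_ix_iz_i}{\min_ix_iz_i}.\tag{2.2}$$

On the central path $\tilde R=R$, and (2.1) gives $\lambda=Re$.

Block elimination shows that $|\det K_3|$ is a constant multiple of $\det X\cdot\det(U^T(H+\Theta)U)$. With $\ell:=e-\operatorname{diag}(Q)$, it follows that

$$\frac{\partial\log|\det K_3|}{\partial\log x_i}=\ell_i,\qquad\frac{\partial\log|\det K_3|}{\partial\log z_i}=1-\ell_i.\tag{2.3}$$

In particular, $\ell_i=-x_i(K_3^{-1})_{jj}$ with $j=n+m+i$.

**2.3. Related Work.** Morini et al. (2016) complete the eigenvalue estimates of Greif et al. (2012), and Ghannad et al. (2022) analyze a smaller symmetric system with comparable conditioning. These results concern a fixed iterate or the approach to a solution of a prescribed type. For linear programs, Vavasis and Ye (1996) show that each variable is monotone along the path up to a factor $n$. We know of no earlier exact monotonicity or convexity result for the spectrum of $K_3$.

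When $H=0$, the $\ell_i$ are leverage scores, and (2.3) is the identity behind the volumetric barrier of Vaidya (1996). Differentiating the scaled projector along the path is familiar from curvature analyses of linear programming; see Sonnevend et al. (1991).

Both $\ell$ and $\eta$ are known indicators of the optimal active set. The former was proposed for linear programs by Tapia and Zhang (1991), and the latter is the Tapia indicator (El-Bakry et al., 1994). Their usual justification is asymptotic. The ellipsoidal tests of Todd (1988) and Ye (1990) certify the status of individual variables of a linear program. Theorem 4.2 below combines the two indicators into a test with an explicit sharp constant, valid for quadratic programs and at infeasible points.

**2.4. Notation and Further Definitions.** Let $\theta_1(\mu),\dots,\theta_{2n+m}(\mu)$ be the eigenvalues of $K_3$ on the central path, and put

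$$D(\mu)=\prod_j|\theta_j(\mu)|,\qquad\phi(\mu)=\frac{d\log D}{d\log\mu}.$$

We call $\phi$ the *slope*. At any point with $(x,z)>0$ we also define

$$s=\operatorname{diag}(R)=2\ell-e,\qquad h=\lambda-s=2(\eta-\ell),\qquad\Lambda=\operatorname{Diag}(\lambda),$$

$$W=R-\operatorname{Diag}(s),\qquad E=I-R^2\succeq0,$$

$$v=e-s^2=4\ell(e-\ell)=\operatorname{diag}(E)+\operatorname{diag}(W^2).\tag{2.4}$$

Since $W$ is symmetric with zero diagonal,

$$(W^2)_{ii}\le\tfrac12\|W\|_F^2\quad\text{for every }i.\tag{2.5}$$

## 3. Analysis of the Determinant

Assumption 2.2 holds throughout this section.

**3.1. Monotonicity.** The slope is a sum of nonnegative terms.

THEOREM 3.1. *On the central path,*

$$4\phi=\|h\|^2+\|W\|_F^2+\operatorname{tr}E+e^TEe,\tag{3.1}$$

*and $0\le\phi\le n$. Hence $D$ is nondecreasing. Its limit $D(0)$ is positive if and only if (1.1) is nondegenerate.*

*Proof.* By (2.3),

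$$\phi=\ell^T\xi+(e-\ell)^T\eta=\tfrac12(n-s^T\lambda).\tag{3.2}$$

Therefore $4\phi=\|\lambda-s\|^2+(n-\|s\|^2)+(n-\|\lambda\|^2)$. This is (3.1), by (2.4) and $\lambda=Re$. The bound $\phi\le n$ follows from $\|s\|,\|\lambda\|\le\sqrt n$. Finally, $D(0)$ equals $|\det K_3|$ at every limit point of the path. □

No essentially different spectral sum has this property.

THEOREM 3.2. *Let $f$ be continuously differentiable on $\mathbb R\setminus\{0\}$. The sum $\sum_jf(\theta_j(\mu))$ is nondecreasing for every problem satisfying Assumptions 2.1 and 2.2 if and only if $\theta f'(\theta)$ is a nonnegative constant. The condition is necessary even if only linear programs are considered.*

*Proof.* Put $g(\theta)=\theta f'(\theta)$. No eigenvalue changes sign along the path. So if $g$ is constant, the sum is $g\log D$ plus a constant. There are linear programs with strictly increasing $D$ (see §6), so this is always nondecreasing exactly when $g\ge0$. It remains to show that monotonicity forces $g$ to be constant.

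Fix $a,b>0$ with $a\ne1$, and $t\in\mathbb R$. Consider the problem in $u,w\in\mathbb R^N$

$$\text{minimize}\ \ b\,e^Tw\quad\text{subject to}\quad u+\tfrac tNee^Tw=ae,\quad(u,w)\ge0.$$

It satisfies both assumptions. By symmetry each block of a central point is constant, and we use the same letter for the common value. These values satisfy

$$u=a-tw,\qquad z_w=b+tz_u,\qquad uz_u=wz_w=\mu,$$

independently of $N$. At $\mu=0$, the vector $(u,w,z_u,z_w)$ equals $(a,0,0,b)$, and by the implicit function theorem its derivative in $\mu$ is $(-t/b,\,1/b,\,1/a,\,t/a)$.

In each block, apply the same orthogonal change of basis taking $e/\sqrt N$ to the first coordinate vector. This splits $K_3$ into a $5\times5$ matrix independent of $N$ and $N-1$ copies each of

$$\begin{bmatrix}0&1&-1\\1&0&0\\-z_u&0&-u\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&-1\\-z_w&-w\end{bmatrix}.$$

Letting $N\to\infty$, we see that the sum of $f$ over the eigenvalues of these two matrices is nondecreasing.

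When $z_u=w=0$, those eigenvalues are $\pm1,-u$ and $\pm\sqrt{z_w}$. At $\mu=0$ they are simple within each matrix. The derivative of the sum at $\mu=0$ therefore exists, and equals a term independent of $t$ plus

$$\frac t{ab}\Big(\tfrac12g(\sqrt b)+\tfrac12g(-\sqrt b)-g(-a)\Big).$$

The derivative is nonnegative for every $t$, so the bracket vanishes. Varying $a$ shows that $g$ is constant on the negative axis. Varying $b$ then shows that it has the same value on the positive axis. □

**3.2. Convexity.** The exponent $p_*$ arises as

$$p_*=\max_{t\ge0}\frac{4(1+t)^2+1}{(1+t^2)^2}=\frac{44+24\sqrt3}{13}.\tag{3.3}$$

Indeed, the derivative of the quotient has the sign of $-(t+2)(2t^2+2t-1)$, so the maximum is attained at $t_*=(\sqrt3-1)/2$.

THEOREM 3.3. *If $p\ge p_*$, then $D^p$ is convex on $[0,\infty)$ for every problem satisfying Assumptions 2.1 and 2.2. If $0<p<p_*$, then $D^p$ fails to be convex for some such problem. For linear programs, $p\ge5$ is sufficient.*

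*Proof.* The counterexamples are given in Example 5.1. For the other claims, note that $\mu^2(D^p)''=pD^p(\dot\phi-\phi+p\phi^2)$. With $F:=4(\phi-\dot\phi)$, we must therefore show that

$$F\le\tfrac p4(4\phi)^2.\tag{3.4}$$

*A formula for $F$.* Since $\dot\Theta=\Theta\Lambda$, the definition of $Q$ gives $\dot Q=\frac12(\Lambda Q+Q\Lambda)-Q\Lambda Q$. Equivalently,

$$\dot R=\tfrac12(R\Lambda R-\Lambda).$$

Differentiating (3.2), with $s=\operatorname{diag}(R)$ and $\lambda=Re$, yields

$$-4\dot\phi=\operatorname{tr}(R\Lambda R\Lambda)-\|\lambda\|^2+s^TR\lambda^2-s^T\lambda.$$

Adding $4\phi=2n-2s^T\lambda$, we obtain

$$F=\operatorname{tr}\big((I-R\Lambda)^2\big)+(e-Rs)^T(e-\lambda^2).$$

Let $q=Ee+Wh$. Then

$$\operatorname{diag}(I-R\Lambda)=v-sh,\qquad e-Rs=sh+q,\qquad e-\lambda^2=v-2sh-h^2.$$

Substituting these and completing the square in $sh$ gives

$$\begin{aligned}F&=\|v-sh\|^2+(sh+q)^T(v-2sh-h^2)+\sum_{i,j}W_{ij}^2\lambda_i\lambda_j\\&=\|v+q\|^2+\tfrac14\|v+h^2\|^2-\big\|sh+q+\tfrac12(v+h^2)\big\|^2+\sum_{i,j}W_{ij}^2\lambda_i\lambda_j.\end{aligned}$$

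*Splitting the bound.* Let $L=\Lambda-R=\operatorname{Diag}(h)-W$. The matrix

$$E+L^2=I+\Lambda^2-\Lambda R-R\Lambda$$

has diagonal $v+h^2$ and off-diagonal entries $-(\lambda_i+\lambda_j)W_{ij}$. Because $4\lambda_i\lambda_j\le(\lambda_i+\lambda_j)^2$,

$$F\le\|v+q\|^2+\tfrac14\|E+L^2\|_F^2.$$

The right-hand side is the squared norm of the pair $(v+q,\frac12(E+L^2))$. By (2.4) and the triangle inequality, $F\le(T_1+T_2)^2$, where

$$T_1^2=\|\operatorname{diag}(E)+Ee\|^2+\tfrac14\|E\|_F^2,\qquad T_2^2=\|\operatorname{diag}(W^2)+Wh\|^2+\tfrac14\|L^2\|_F^2.$$

*Bound on $T_1$.* Put $A=\operatorname{tr}E$ and $B=e^TEe$. Since $E\succeq0$, we have $\|\operatorname{diag}(E)\|\le\|E\|_F\le A$ and $\|Ee\|^2\le AB$. Using (3.3) with $t=\sqrt{B/A}$, the case $A=0$ being trivial,

$$T_1^2\le(A+\sqrt{AB})^2+\tfrac14A^2\le\tfrac{p_*}4(A+B)^2.$$

*Bound on $T_2$.* The entries of $\operatorname{diag}(W^2)$ are nonnegative and sum to $\|W\|_F^2$. By (2.5),

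$$\|\operatorname{diag}(W^2)\|\le\|W\|_F^2/\sqrt2\le\tfrac34\|W\|_F^2.$$

Also $\|Wh\|\le\frac14\|W\|_F^2+\|h\|^2$. These two bounds sum to $\|L\|_F^2$. Since $\|L^2\|_F\le\|L\|_F^2$, we get $T_2^2\le\frac54\|L\|_F^4$.

By (3.1), $4\phi=A+B+\|L\|_F^2$. As $p_*>5$, inequality (3.4) follows for $p\ge p_*$. If $H=0$, then $E=0$ and $T_1=0$, so it follows for $p\ge5$. □

REMARK 1. *The tangent to $D^{p_*}$ at $\mu$ lies below the graph. Whenever $\phi(\mu)<1/p_*$, one central point therefore encloses the limiting determinant:*

$$\big(1-p_*\phi(\mu)\big)^{1/p_*}D(\mu)\le D(0)\le D(\mu).$$

## 4. Analysis of the Limit

By Remark 1, a slope below $1/p_*$ implies nondegeneracy. We now find the exact threshold.

**4.1. Nonsingularity of $K_3$ at the Solution.** The next two results hold at any point with $(x,z)>0$. They do not use Assumption 2.2, nor do they assume that a solution exists.

LEMMA 4.1. *Suppose that no $s_i$ is zero. Let $\Sigma=\operatorname{Diag}(\operatorname{sign}s)$ and $d=e-|s|$. If*

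$$\|h\|+\|d\|<\sigma_{\min}(\Sigma+\tilde R),\tag{4.1}$$

*then (1.1) is nondegenerate and $\mathcal I=\{i\mid s_i>0\}$.*

*Proof.* Let $g$ solve $(\Sigma+\tilde R)g=\lambda-\Sigma e$. The right-hand side equals $h-\Sigma d$, so $\|g\|<1$. Define

$$x^*=\tfrac12X(I+\Sigma)(e+g),\qquad z^*=\tfrac12Z(I-\Sigma)(e+g).$$

These vectors are nonnegative and strictly complementary, and $x_i^*>0$ exactly when $s_i>0$.

Write $(x^*-x\eta,\ z^*-z\xi)=(xu,zu')$. Then $u+u'=g$ and $u'-u=\lambda-\Sigma(e+g)=\tilde Rg$, so this difference lies in $\mathcal T$ by (2.1). Hence $(x^*,z^*)$ satisfies the equality constraints for some $y^*$, and we have a solution.

A null vector of $K_3$ at this solution gives a pair $(xu,zu')\in\mathcal T$ with $u_i=0$ when $s_i<0$ and $u_i'=0$ when $s_i>0$. Thus $u'-u=-\Sigma(u+u')$, and (2.1) gives $(\Sigma+\tilde R)(u+u')=0$. It follows that $u=u'=0$. The remaining component of the null vector vanishes because $J$ has full row rank. □

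THEOREM 4.2. *Let $(x,y,z)$ be any point with $(x,z)>0$, let $\gamma$ be as in (2.2), and put*

$$\tau=\|\eta-\ell\|^2+\gamma\sum_i\ell_i(1-\ell_i).$$

*If $\tau<1/4$, then (1.1) is nondegenerate and $\mathcal I=\{i\mid\ell_i>1/2\}$. The constant $1/4$ cannot be increased. Conversely, if (1.1) is nondegenerate, then $\tau\to0$ along every sequence of such points that converges to the solution with $\gamma$ bounded.*

*Proof.* The hypothesis reads $\|h\|^2+\gamma\,e^Tv<1$. Each $v_i$ is thus less than one, so no $s_i$ is zero. Order the indices so that $a:=|s_1|=\min_i|s_i|$, and put $t=(\gamma\sum_{i>1}v_i)^{1/2}$. Then

$$\|h\|^2+t^2<1-\gamma v_1\le a^2.\tag{4.2}$$

By (2.4) and (2.5), $\|W\|_F^2\le2\sum_{i>1}v_i$. The off-diagonal part of $\tilde R$ therefore has norm at most $\sqrt\gamma\,\|W\|_F\le\sqrt2\,t$, and

$$\sigma_{\min}(\Sigma+\tilde R)\ge1+a-\sqrt2\,t.$$

The largest entry of $d$ is $d_1=1-a$, so $\|d\|^2\le d_1^2+d_1\sum_{i>1}d_i$. Moreover $d_i\le v_i/(1+a)$, and $2t\le1+a$ by (4.2). Consequently

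$$\|d\|\le d_1+\tfrac12\sum_{i>1}d_i\le1-a+\frac{t^2}{2(1+a)}\le1-a+\frac t4.$$

Since $1+(\sqrt2+\frac14)^2<4$, the Cauchy–Schwarz inequality and (4.2) give $\|h\|+(\sqrt2+\frac14)t<2a$. This proves (4.1), and Lemma 4.1 applies.

For sharpness, minimize $\frac12x^2$ over $x\ge0$. This problem is degenerate, and on its central path $\ell=\eta=\frac12$, so $\tau=\frac14$.

For the converse, $\log|\det K_3|$ is smooth near a nondegenerate solution, so (2.3) gives $\ell\to1_{\mathcal I}$. The affine-scaling direction tends to zero. Hence $\xi_i\to0$ for $i\in\mathcal I$ and $\eta_i\to0$ otherwise, that is, $\eta\to1_{\mathcal I}$. □

On the central path the test can be stated in terms of the determinant alone.

THEOREM 4.3. *Suppose Assumptions 2.1 and 2.2 hold. Problem (1.1) is nondegenerate if and only if $\phi(\mu)<1/4$ for some $\mu>0$. If $H=0$, it is nondegenerate if and only if $\phi(\mu)<1/2$ for some $\mu>0$. Neither constant can be increased.*

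*Proof.* If (1.1) is nondegenerate, then $\int_0^1\phi(\mu)\,d\mu/\mu=\log(D(1)/D(0))$ is finite, so $\inf\phi=0$. Conversely, $\gamma=1$ on the path, and (3.1) gives $\tau=\phi-\frac14e^TEe\le\phi$. So Theorem 4.2 applies when $\phi<1/4$.

Now let $H=0$ and $\phi<1/2$. Then $R^2=I$, $v=\operatorname{diag}(W^2)$ and $\|h\|^2+e^Tv<2$. By (2.5) each $v_i<1$, so no $s_i$ is zero. With the notation of Lemma 4.1, $v=2d-d^2\ge d$, and hence $e^Td<2$.

Both $\Sigma$ and $R$ have eigenvalues $\pm1$. Thus $\operatorname{tr}(\Sigma-R)=\sum_i\operatorname{sign}(s_i)d_i$ is an even integer, and it must be zero. The sums of $d_i$ over $\{s_i>0\}$ and over $\{s_i<0\}$ therefore have a common value $\delta<1$. It follows that

$$\|d\|^2\le2\delta^2,\qquad\|h\|^2<2-4\delta+\|d\|^2\le2(1-\delta)^2,$$

and so $\|h\|+\|d\|<\sqrt2$.

Next, $(\Sigma+R)^2+(\Sigma-R)^2=4I$ and $\|\Sigma-R\|_F^2=4\delta<4$, so $\Sigma+R$ is nonsingular. It anticommutes with $\Sigma-R$, whose spectrum is therefore symmetric about zero. This gives $\|\Sigma-R\|^2\le2\delta<2$ and $\sigma_{\min}(\Sigma+R)>\sqrt2$. Thus (4.1) holds.

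Sharpness is shown in Examples 5.1 and 5.2. □

**4.2. Iteration Counts.** The determinant also limits how long a predictor-corrector method can run without finding the active set. We consider the method of Mizuno et al. (1993) with a narrow neighborhood.

Let $\mathcal N(\beta,\mu)$ be the set of strictly feasible points with $\|xz/\mu-e\|\le\beta$. Fix $\beta=1/20$ and $\epsilon=\beta^2$. Iteration $k$ starts in $\mathcal N(\epsilon,\mu_k)$ and has two steps.

- The predictor moves along the affine-scaling direction for as long as the point at step length $\alpha<1$ remains in $\mathcal N(\beta,(1-\alpha)\mu_k)$. This defines $\alpha_k\in(0,1]$ and $\mu_{k+1}=(1-\alpha_k)\mu_k$. If $\alpha_k=1$, a solution has been reached and the method stops.
- The corrector takes one Newton step toward the central point for $\mu_{k+1}$. By the standard quadratic estimate, the new point is strictly feasible and has proximity at most $\beta^2/(2-2\beta)\le\epsilon$.

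The next lemma compares the affine-scaling direction with a secant of the path, a device also used by Allamigeon et al. (2025).

LEMMA 4.4. *Let $(x,y,z)\in\mathcal N(\epsilon,\mu)$ and $0<r<1$, and suppose that*

$$(1-r)\log\frac{D(\mu)}{D(r\mu)}\le\nu:=\epsilon^2/3.\tag{4.3}$$

*For a set $S$, let $a_i=x_i(r\mu)/x_i(\mu)$ if $i\in S$, and $a_i=z_i(r\mu)/z_i(\mu)$ otherwise. Then some $S$ satisfies*

$$\|\log a\|\le\epsilon\quad\text{and}\quad(1-r)\|\eta-1_S\|\le13\epsilon.$$

*Moreover, the predictor step has length at least $\min(1-r,\frac12)$.*

*Proof.* Each of the last $n$ rows of $K_3$ is linear in one pair $(x_i,z_i)$. So $\det K_3$ is a linear combination of the monomials $\prod_{i\in S}x_i\prod_{i\notin S}z_i$. The coefficients are its values at the boundary points $(x,z)=(1_S,e-1_S)$. Since $\det K_3$ has constant sign on the positive orthant, no two coefficients have opposite signs. Hence some $S$ satisfies $\prod_ia_i\ge D(r\mu)/D(\mu)$.

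The difference of the two central points lies in $\mathcal T$, so $\sum_i(1-a_i)(1-r/a_i)\ge0$. With $\chi(t)=t-1-\log t\ge0$, this is equivalent to

$$\sum_i\big(\chi(a_i)+r\chi(1/a_i)\big)\le-(1-r)\sum_i\log a_i.$$

The right-hand side is at most $\nu$. Since $\chi(t)\ge\frac13\min(\log^2t,1)$, we obtain $\|\log a\|\le\epsilon$.

Let $\omega=xz/\mu$. Join the iterate to the central point through the strictly feasible points with products $\mu\omega^{1-t}$, $0\le t\le1$. Applying (2.2) to the tangent of this curve and integrating shows that $\log(x(\mu)/x)$ and $\log(z(\mu)/z)$ have norm at most $2\epsilon$. Combining these bounds,

$$x(r\mu)/x-e=-(1-r)(e-1_S)+f,\qquad z(r\mu)/z-e=-(1-r)1_S+f',$$

where $\|f\|,\|f'\|\le4\epsilon$.

Subtract $1-r$ times the affine-scaling direction from the secant $(x(r\mu)-x,\ z(r\mu)-z)$. The result is a pair $(xu,zu')\in\mathcal T$ with

$$u'=(1-r)(\eta-1_S)+f',\qquad u+u'=f+f'.$$

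By (2.2), $\|u'\|\le9\epsilon$, which proves the bound on $\eta$.

Finally, let $\alpha\le\min(1-r,\frac12)$ and $\zeta=|\eta-1_S|$. Since $|\xi\eta|\le\zeta+\zeta^2$, we have $\alpha^2\|\xi\eta\|\le13\epsilon(\frac12+13\epsilon)\le7\epsilon$. After a step of length $\alpha$, the complementarity products divided by $(1-\alpha)\mu$ equal $\omega\big(e+\alpha^2\xi\eta/(1-\alpha)\big)$. This vector is within $16\epsilon<\beta$ of $e$, and the variables remain positive by continuity. □

THEOREM 4.5. *Start the method above in $\mathcal N(\epsilon,\mu_0)$. At each iteration $k$, at least one of the following holds:*

1. *Problem (1.1) is nondegenerate and $\{i\mid\eta_i>1/2\}=\mathcal I$ at the current iterate.*
2. *$D(\mu_{k+1})\le\exp\big(-\nu/(8\alpha_k)\big)\,D(\mu_k)$.*

*In particular, for a nondegenerate problem the set $\{i\mid\eta_i>1/2\}$ differs from $\mathcal I$ in at most*

$$\frac8\nu\sum_j\log\left|\frac{\theta_j(\mu_0)}{\theta_j(0)}\right|\tag{4.4}$$

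*iterations, where the $\theta_j(0)$ are the eigenvalues at the solution.*

*Proof.* Suppose first that $D(0)\ge\exp(-\nu)D(\mu_k)$. Then (1.1) is nondegenerate, and (4.3) holds for all $r$. For sufficiently small $r$, the bound $\|\log a\|\le\epsilon$ forces $S=\mathcal I$, since any other choice selects a variable that tends to zero. Hence $\|\eta-1_{\mathcal I}\|\le13\epsilon$, and the first alternative holds.

Now suppose that $D(0)<\exp(-\nu)D(\mu_k)$. If $\alpha_k<\frac12$, then by Lemma 4.4, condition (4.3) fails whenever $\alpha_k<1-r\le\frac12$. By continuity, $\alpha_k\log(D(\mu_k)/D(\mu_{k+1}))\ge\nu$. If $\alpha_k\ge\frac12$, then monotonicity and the convexity of $D^8$ give

$$D(\mu_{k+1})^8\le\tfrac12\big(1+\exp(-8\nu)\big)D(\mu_k)^8\le\exp(-2\nu)D(\mu_k)^8.$$

The second alternative holds in both cases. Summing the decreases of $\log D$ gives (4.4). □

REMARK 2. *Under the first alternative, the exact solution is obtained from one nonsingular linear system: the equality constraints, with $z_i=0$ for $i\in\mathcal I$ and $x_i=0$ otherwise. This is finite termination in the manner of Ye (1992). The factor $8/\nu$ is large but absolute. The sum in (4.4) can grow with $n$.*

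## 5. Extremal Examples

The examples below attach many weakly coupled variables to a small problem. In each, $\delta=1/N$, and $D_N$ is the function $D$ for the $N$th problem. As in Theorem 3.2, the same letter denotes a constant block and its common value.

EXAMPLE 5.1. For real $a,b,c_0$, consider the problem in $x_0\in\mathbb R$ and $u,w\in\mathbb R^N$

$$\text{minimize}\ \ c_0x_0+e^Tw+\tfrac12(x_0+\delta a\,e^Tw)^2\quad\text{subject to}\quad u=(1+\delta bx_0)e,\quad(x_0,u,w)\ge0.$$

A positive point with constant blocks is central when

$$z_0=c_0+x_0+aw-bz_u,\qquad u=1+\delta bx_0,\qquad z_w=1+\delta a(x_0+aw),$$

and $x_0z_0=uz_u=wz_w=\mu$.

Regard the last three equations as a system in $(x_0,z_u,w)$. At $\delta=0$ it has a positive solution with $z_u=w=\mu$, and its Jacobian there is triangular with diagonal $(x_0+z_0,1,1)$. By the implicit function theorem, Assumption 2.2 holds for large $N$, and the central values converge to this solution for each fixed $\mu>0$.

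Use the first two block rows of $K_3$ to eliminate $\Delta u$, $\Delta y$, $\Delta z_0$ and $\Delta z_w$. All pivots are $\pm1$, so

$$D_N=\det\begin{bmatrix}x_0+z_0&-\delta bx_0e^T&\delta ax_0e^T\\\delta bz_ue&uI&0\\\delta awe&0&z_wI+\delta^2a^2w\,ee^T\end{bmatrix}=u^Nz_w^N\big(x_0+z_0+O(\delta)\big).$$

Thus $D_N$ converges pointwise to

$$D_\infty(\mu)=\sqrt{(c_0+k\mu)^2+4\mu}\ \exp\big((a+b)x_0+a^2\mu\big),$$

where $k=a-b$ and $x_0>0$ solves $x_0(x_0+c_0+k\mu)=\mu$.

*Sharpness in Theorem 3.3.* Take $c_0=1$, $a=t_*-1$ and $b=-t_*-2$, so that $a+b=-3$ and $k=2t_*+1$. Then $D_\infty$ is analytic at zero, $x_0=\mu-(k+1)\mu^2+O(\mu^3)$, and

$$\log D_\infty=(1+t_*^2)\mu-\tfrac12\big(4(1+t_*)^2+1\big)\mu^2+O(\mu^3).$$

Hence $(D_\infty^p)''(0)=p(1+t_*^2)^2(p-p_*)$, which is negative for $0<p<p_*$. A pointwise limit of convex functions is convex, so $D_N^p$ is not convex for large $N$.

*Sharpness of $1/4$ in Theorem 4.3.* Take $c_0=0$ and $a=b=-\frac12$. Each problem has a solution with $x_0=z_0=0$ and is therefore degenerate. Here

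$$D_\infty(\mu)=2\sqrt\mu\,\exp\big(-\sqrt\mu+\mu/4\big),$$

whose slope at $\mu=1$ is $1/4$. Suppose that every degenerate problem had slope at least $\phi_0$ everywhere. Then each $D_N/\mu^{\phi_0}$ would be nondecreasing, and so would $D_\infty/\mu^{\phi_0}$. This forces $\phi_0\le1/4$.

EXAMPLE 5.2. Consider the linear program

$$\text{minimize}\ \ e^Tw\quad\text{subject to}\quad x_1+x_2-\delta e^Tw=1,\quad(x_1,x_2,w)\ge0.$$

Its solution is not unique, so it is degenerate. Central points satisfy

$$x_1=x_2=\tfrac12(1+w),\qquad z_1=z_2,\qquad z_w=1-\delta z_1,\qquad x_1z_1=wz_w=\mu.$$

The implicit function theorem again gives $w\to\mu$ and $z_1\to2\mu/(1+\mu)$ as $N\to\infty$. Since $|\det K_3|=\det Z\cdot\det(JXZ^{-1}J^T)$ for linear programs,

$$D_N=z_1^2z_w^N\Big(\frac{2x_1}{z_1}+\frac{\delta w}{z_w}\Big)\ \longrightarrow\ 2\mu\exp\Big(-\frac{2\mu}{1+\mu}\Big).$$

The limit has slope $1-2\mu/(1+\mu)^2$, which equals $1/2$ at $\mu=1$. By the argument of Example 5.1, the constant $1/2$ in Theorem 4.3 is sharp.

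## 6. Other Formulations

Monotonicity does not survive block elimination. Let

$$K_2=\begin{bmatrix}H+\Theta&J^T\\J&0\end{bmatrix},\qquad K_1=J(H+\Theta)^{-1}J^T.$$

For the following two linear programs in nonnegative variables, each reduced determinant increases in one case and decreases in the other.

| Problem | $\lvert\det K_3\rvert$ | $\lvert\det K_2\rvert$ | $\det K_1$ |
|---|---|---|---|
| minimize $0$ subject to $x_1+x_2=2$ | $2\mu$ | $2\mu$ | $2/\mu$ |
| minimize $x_1+x_2$ subject to $x_1-x_2=0$ | $2\mu$ | $2/\mu$ | $2\mu$ |

A solver that factorizes $K_2$ can still monitor the unreduced determinant, because $|\det K_3|=\det X\,|\det K_2|$. Computing $\ell$ for Theorem 4.2 costs more, since it requires $n$ diagonal entries of an inverse.

The regularized matrix $K_{3,\mathrm{reg}}$ of Greif et al. (2012) has $H+\rho I$ and $-\delta I$ as its first two diagonal blocks. Fix $\rho,\delta>0$ and the proximal centers. Eliminating $y$ turns the regularized subproblem into an instance of (1.1) with no equality constraints and Hessian $H+\rho I+J^TJ/\delta$. This changes the absolute determinant only by the factor $\delta^m$. Monotonicity, convexity and the threshold $1/4$ thus hold along the central path of that subproblem, whatever the rank of $J$. Nondegeneracy then refers to the subproblem.

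## 7. Concluding Remarks

For strictly feasible convex quadratic programs with a full-rank Jacobian, the absolute determinant of $K_3$ can only shrink as the central path approaches the solution set, and a fixed power of it is convex. A singular limit imposes a minimum rate of decrease at every point of the path. As a result, nondegeneracy can be verified during the iterations, without prior knowledge of the solution.

We have not determined the best convexity exponent for linear programs. It is at most 5 by Theorem 3.3. It is at least 2 by Example 5.2, because convexity of $D^p$ and $D(0)=0$ imply $\phi\ge1/p$. Our monotonicity and convexity theorems concern the exact central path, and all the proofs use the diagonality of $X$ and $Z$. We make no claim for other cones.
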